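# The Minimax Error of Decentralized Decision-Making is Uncomputable for Every Fusion Rule that Depends on at Least Two Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies decentralized decision-making for finite-state systems over finite communication alphabets when the fused decision may err. A fusion rule is measured by its minimax error: the error probability of the best local decision maps under the least favorable prior. We prove that this quantity is uncomputable for every rule that depends on at least two agents, including conjunction and disjunction. This holds even for free plants, which generate all strings of private events and a common clock event, and for which the exact problem is decidable. For two agents and arbitrary plants, we determine for every rule and every tolerance below $1/2$ whether the problem is decidable. For conjunction and disjunction, the threshold is exactly $1/3$. For three agents on free plants, and any tolerance strictly between $0$ and $1/2$, it is undecidable whether some finite architecture meets the tolerance. For two agents, we also treat Markov plants and classify the rules with decidable exact fault prognosis, when alarms need not persist.

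## I. Introduction

### A. Background

In a decentralized discrete-event system, several agents observe different events of one plant. Each sends a symbol from a finite alphabet $\Delta$ to a memoryless fusion center. The center applies a rule $F$ to decide whether the current string belongs to a regular specification $K$. This observation problem underlies decentralized control and diagnosis.

The classical theory requires a correct decision on every string. When that is impossible, the next design question is how small the error probability can be made, and with how many symbols. Errors can save a great deal of communication. For example, testing two observations for equality requires an infinite alphabet, whereas a shared random hash with $m$ values errs with probability at most $1/m$.

### B. Existing Results and Open Challenges

The exact problem is decidable for the conjunctive, disjunctive and fixed-depth inference-based architectures [2]–[4]. Tripakis [5] proved it undecidable for unrestricted messages. Yin [1] proved it undecidable for one-bit messages and XOR fusion. That paper attributes the earlier decidability results to monotonicity and asks which properties of a fusion rule ensure decidability.

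Exact solutions are graph morphisms [6]. For automatic structures, Cuvelier and Morvan [7] showed that the homomorphism problem with a fixed finite target is decidable exactly under finite duality. Barceló, Figueira and Morvan [8] showed that finite colorability of automatic graphs is undecidable.

Less is known when errors are allowed. For finite observation sets, optimal decentralized detection is NP-hard [9]. Randomized communication with a constant number of bits is studied in [10], [11]. Tesson and Thérien [12] classified the randomized communication complexity of regular languages effectively, in a model where either party may hold any letter. Here each private event belongs to a fixed agent. We consider the following question.

> *For which fusion rules can the optimal error probability be computed? Does the answer change if the plant imposes no coupling between the agents' observations?*

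### C. Main Results

The minimax error is computable only for rules that ignore all agents but one. Removing the coupling does not change this answer. The table summarizes the main results, with $\varepsilon$ the tolerance.

| Setting | Question | Answer |
|---|---|---|
| Two agents, arbitrary plants, $\varepsilon<1/2$ | Does $F$ achieve error at most $\varepsilon$? | Decidable iff $\varepsilon<1/\ell(F)$ |
| Free plants, $F$ depends on at least two agents | What is the minimax error of $F$? | Not computable within $0.01$ |
| Three agents, free plants, $\varepsilon<1/2$ | Does some finite architecture achieve error at most $\varepsilon$? | Decidable iff $\varepsilon=0$ |

The number $\ell(F)$ is read off the table of $F$. It is finite exactly when $F$ is monotone for some ordering of each agent's symbols. Monotonicity therefore provides a decidable range of tolerances, and we determine that range.

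The reductions in [1], [5], [8] constrain the decision only on selected pairs of observations. On a free plant, every tuple of observations with the same clock count occurs, and the exact problem is decidable for every rule. The undecidability that we prove for free plants is thus caused by the tolerance itself.

### D. Organization

Section II states the problem and the main theorems. Section III collects the tools. Section IV establishes the threshold. Sections V and VI treat free plants. Section VII treats stochastic plants and fault prognosis, and Section VIII concludes.

## II. Decentralized Observation Problem with Errors

An *instance* consists of a deterministic finite automaton $G$ over $\Sigma$, observable event sets $\Sigma_{o,1},\dots,\Sigma_{o,n}$ with natural projections $P_i$, and a regular language $K\subseteq\mathcal L(G)$. The *label* of $s\in\mathcal L(G)$ is $1$ if $s\in K$ and $0$ otherwise.

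A *rule* is a function $F:\Delta^n\to\{0,1\}$ with $\Delta$ finite. A *strategy* $S$ is a tuple of arbitrary maps $S_i:P_i(\mathcal L(G))\to\Delta$. It *errs* on $s$ if $F(S_1(P_1(s)),\dots,S_n(P_n(s)))$ differs from the label of $s$. The *minimax error* is

$$e_F=\sup_\mu\ \min_S\ \mu\{s: S\text{ errs on }s\},$$

where $\mu$ ranges over the finitely supported distributions on $\mathcal L(G)$. Yao's principle [14] gives an equivalent description by shared randomness.

**Lemma 1.** *We have $e_F\le\varepsilon$ iff some random strategy errs on each string with probability at most $\varepsilon$. Moreover, $e_F=0$ iff some strategy never errs.*

*Proof.* Averaging over $\mu$ proves sufficiency. Conversely, the minimax theorem supplies such a random strategy for each finite set of strings. The strategy space is compact and metrizable, and each error event is clopen. A weak limit point along an exhaustion of $\mathcal L(G)$ therefore works for all strings. The last claim follows because there are countably many strings. ∎

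**Problem 1 (Decentralized Observation with Tolerance).** Fix $F$ and $\varepsilon\in[0,1/2)$. Given an instance, decide whether $e_F\le\varepsilon$.

The case $\varepsilon=0$ is the problem of [1]. We write $k_\varepsilon$ for the least $|\Delta|$ for which some rule has $e_F\le\varepsilon$, with $k_\varepsilon=\infty$ if there is none.

For $n=2$, the *rule graph* has vertices $\Delta\times\{1,2\}$. It has the arc $(a,1)\to(b,2)$ if $F(a,b)=1$, and the reverse arc otherwise. Let $\ell(F)$ be the supremum of the lengths of its directed walks, and put $1/\infty=0$. For example:

- $\ell=3$ for conjunction and disjunction;
- $\ell=2k-1$ for the comparison $a\ge b$ on $k$ symbols;
- $\ell=\infty$ for XOR.

If $\ell(F)<\infty$, a topological order, reversed for agent 1, makes $F$ monotone. Conversely, if $F$ is monotone, the symbols of agent 1 strictly decrease along every walk, so $\ell(F)<\infty$.

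**Theorem 1.** *For two agents, Problem 1 is decidable iff $\varepsilon<1/\ell(F)$.*

An instance is **free** if

$$\Sigma=\Sigma_1\sqcup\dots\sqcup\Sigma_n\sqcup\{\#\},\qquad \Sigma_{o,i}=\Sigma_i\cup\{\#\},\qquad \mathcal L(G)=\Sigma^*.$$

Such a plant needs only one state and has no hidden events.

**Proposition 1.** *For free instances, it is decidable whether $e_F=0$ for a given $F$, and whether $k_0<\infty$.*

**Theorem 2.** *Let $n\ge2$.*

*(a) If $F$ depends on at most one agent, then $e_F$ is computable on all instances.*

*(b) If $F$ depends on at least two agents, then Problem 1 is undecidable on free instances for every $\varepsilon\in[6/13,1/2)$. No algorithm approximates $e_F$ within $0.01$ on free instances.*

*(c) Fix $\varepsilon\in(0,1/2)$. For some two-agent rule, Problem 1 is undecidable on free instances. Moreover, for every function $g:\mathbb N\to\mathbb N$, no algorithm returns an integer in $[k_\varepsilon,g(k_\varepsilon)]$ on all free two-agent instances with $k_\varepsilon<\infty$.*

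**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, it is undecidable whether a free three-agent instance has $k_\varepsilon<\infty$. More precisely, there are fixed rules $C_m$ on $m$ symbols such that no algorithm distinguishes the following two cases on these instances:*

*(i) $e_{C_m}\le5/m$ for every $m$;*

*(ii) $e_F\ge1/2$ for every rule $F$.*

**Remark 1 (Comparison with existing results).** The case $\varepsilon=0$ of Theorem 1 is essentially a specialization of the finite-duality criterion of [7]; our contribution concerns positive tolerances. Proposition 1 serves as a baseline and is close to the decidability result of [15]. In the instances built for Theorems 2 and 3, the observations jointly determine the label. All errors there are due to the finite alphabet.

## III. Halting Problem and Synchronous Relations

We reduce from the halting problem on the blank tape. The machine $M$ is deterministic and has a one-way infinite tape. Its initial state is not halting, every non-halting state has a transition on every symbol, and its run never leaves the tape.

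A *configuration of width $w$* is a word of $w$ cells, exactly one of which carries the head and the state. We write $c\vdash_\theta c'$ if transition $\theta$ takes $c$ to $c'$ within the same width. Then $c$ determines $(\theta,c')$, and $(\theta,c')$ determines $c$. Recording the transitions thus makes the computation reversible, as in [16]. A run that halts after $T$ steps fits in width $T+1$.

A *synchronous relation* $E$ is a set of $n$-tuples of equal-length words that is regular over the product alphabet. First-order definitions over such relations effectively preserve regularity, and first-order sentences are decidable [17].

Every synchronous relation defines a free instance. Let $\Sigma_i$ be a copy of the $i$th alphabet, and identify a word $a_1\cdots a_t$ with the observation $a_1\#\cdots a_t\#$. Let $K$ consist of the strings whose observations form a tuple of $E$. This language is regular: an automaton checks that each agent has exactly one private event before each $\#$, and passes these events to the automaton for $E$. Every tuple of equal-length words is observed on some string.

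*Proof of Proposition 1.* Check whether private events of different agents commute in the minimal complete automaton of $K$. If not, two strings have equal observations and different labels, and both answers are negative.

Otherwise, encode an observation $u_0\#\cdots\#u_t$ by the sequence of state transformations induced by $u_0,\dots,u_t$. The label is then given by a synchronous relation on these codes, and all tuples of equal-length codes occur.

Call two equal-length codes of one agent *twins* if exchanging them never changes the label. An exact solution gives different symbols to equal-length codes that are not twins. By copying the symbol of a representative observation, we may also make it constant on twin classes.

Hence $e_F=0$ iff, for each length, each agent has at most $|\Delta|$ codes meeting all its twin classes, and these codes can be assigned symbols on which $F$ gives the labels. This is a first-order sentence.

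Similarly, $k_0<\infty$ iff the number of twin classes per length is bounded. For sufficiency, each agent sends its class index, and agent 1 adds the table of labels for the current length. The lexicographically least representatives form a regular language. Such a language has boundedly many words per length iff no path in its trim deterministic automaton meets two distinct cycles [18]. ∎

We will also use the following normal form.

**Lemma 2.** *Suppose that $F$ depends on at least two agents. After fixing the symbols of all but two suitable agents, there are symbols with $F(a',b)=F(a,b')\ne F(a,b)$.*

*Proof.* Choose an agent on which $F$ depends. Each choice $u$ of the other symbols gives a function $F_u$ of this agent's symbol. Some $F_u$ is nonconstant, and the functions $F_u$ are not all equal. Changing one symbol at a time, we find $u,u'$ differing at one agent, with $F_u$ nonconstant and $F_u\neq F_{u'}$. Choose $a$ with $F_u(a)\ne F_{u'}(a)$, and then $a'$ with $F_u(a')\ne F_u(a)$. ∎

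The resulting $2\times2$ table has *parity type*, *conjunction type* (a single 1), or *disjunction type* (a single 0). In each case, either agent may negate its bit, and both constant outputs are available.

## IV. The Decidability Threshold for Two Agents

The *observation graph* has the observations of the two agents as its two sides. A string $s$ contributes the arc $P_1(s)\to P_2(s)$ if $s\in K$, and the reverse arc otherwise. A strategy is correct on $s$ iff it maps this arc to an arc of the rule graph.

### A. Decidability Below the Threshold

The next argument is a bipartite form of the Gallai–Roy theorem [19].

**Lemma 3.** *If $\ell=\ell(F)<\infty$, then $e_F=0$ or $e_F\ge1/\ell$, and one can decide which holds.*

*Proof.* Let $d_0\to\dots\to d_\ell$ be a longest walk in the rule graph. Let $i$ be the side of $d_0$, and $j$ the other side. Every longest walk starts at a source. Any two vertices on opposite sides are joined by an arc, so all sources lie on side $i$. Thus no walk of length $\ell$ starts on side $j$.

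Suppose that the observation graph has a walk of length $\ell$ starting on side $j$. Every strategy errs on one of its $\ell$ arcs, so $e_F\ge1/\ell$.

Suppose that it has no such walk. Define the weight of a walk as its length, plus one if it starts on side $j$. All weights are at most $\ell$. Let $h(v)$ be the largest weight of a walk ending at $v$. Then $h(v)$ is even exactly on side $i$, and $h$ strictly increases along arcs. If $r<r'$ have opposite parity, acyclicity forces $d_r\to d_{r'}$. Hence $v\mapsto d_{h(v)}$ is an exact solution.

To decide between the cases, start with $U=P_j(\mathcal L(G))$. Apply $\ell$ successor operations, using

$$U\mapsto P_2(K\cap P_1^{-1}(U))\quad\text{or}\quad U\mapsto P_1((\mathcal L(G)\setminus K)\cap P_2^{-1}(U))$$

according to the current side. Then test the resulting regular language for emptiness. ∎

### B. Plant Construction

We use the branch structure of [1] and a shift of computation histories similar to that of [8]. For a non-halting configuration $c$, let $\mathrm{next}(c)$ be obtained by appending a blank cell and making one step. Define a partial map on sequences of configurations by

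$$\mathrm{sh}(c_1,\dots,c_m)=(c_{\rm init},\mathrm{next}(c_1),\dots,\mathrm{next}(c_{m-1})),$$

provided that $c_m$ is halting. Here $c_{\rm init}$ has width one. When sequences are written with separators, a nondeterministic finite transducer computes $\mathrm{sh}$.

Each agent observes its own copy of the word alphabet and a common final event $\#$. An initial hidden event selects one of two branches.

**1) Identity branch.** It generates both copies of an arbitrary word $u$, letter by letter, followed by $\#$.

**2) Shift branch.** It simulates the transducer, starting each transition with a distinct hidden event. Agent 2 observes the input $u$, and agent 1 observes the output $\mathrm{sh}(u)$. Accepting runs end with $\#$.

Call a string *complete* if it ends with $\#$. Let $K$ consist of the complete strings of the identity branch. Remove all states that lie on no complete string, and call the plant $G_M$.

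**Lemma 4.** *If $M$ halts, two complete strings have equal observations and different labels. Otherwise $e_F\le1/\ell(F)$ for every nonconstant two-agent rule $F$.*

*Proof.* A halting run is a fixed point of $\mathrm{sh}$, which proves the first claim.

Suppose that $M$ does not halt. For a sequence $u$ of length $m$, the first $\min(r,m)$ entries of $\mathrm{sh}^r(u)$ are the first configurations of the run of $M$. A periodic point would therefore be a halting run, so there is none.

The arcs of complete strings have the form $u^{(1)}\to u^{(2)}\to\mathrm{sh}(u)^{(1)}$. Their graph has out-degree at most one and no directed cycle, so it is a forest. Choose an integer height that increases by one along each arc and is even exactly on side 1.

Take a walk $d_0\to\dots\to d_L$ in the rule graph. Partition $\mathbb Z$ into intervals of $L$ integers with a uniformly random offset. Map each interval in order onto $d_0,\dots,d_{L-1}$ or $d_1,\dots,d_L$, whichever respects the sides. Each agent sends the image of its height. An error requires the arc to cross between intervals, which has probability $1/L$.

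Before $\#$, the agents send a fixed pair with output 0. Taking $L=\ell(F)$, or letting $L\to\infty$ when $\ell(F)=\infty$, completes the proof. ∎

### C. Proof of Theorem 1

If $\varepsilon<1/\ell(F)$, apply Lemma 3. If $1/\ell(F)\le\varepsilon<1/2$, then $F$ is nonconstant. By Lemma 4, $e_F\ge1/2$ when $M$ halts, and $e_F\le\varepsilon$ otherwise. ∎

## V. Uncomputability on Free Plants

Given $M$ and an integer $D\ge2$, we construct a binary synchronous relation $E$, viewed as a bipartite graph. The elements of $[D]=\{1,\dots,D\}$ are called colors.

### A. Construction of the Specification

**1) Nodes.** A *node* of width $w$ is a pair $(h,c)$. Here $c$ is a configuration of width $w$, and the history $h$ is a sequence of at most $w$ pairs $(j,\theta)$ of a color and a transition. We write a node as a two-track word of length $w$, padding $h$. A *root* has empty history and the initial configuration.

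For each color $j$, define a partial map $\iota_j$ as follows. Whenever $h$ does not end in color $j$:

- if $c\vdash_\theta c'$ and $|h|<w$, then $\iota_j$ exchanges $(h,c)$ and $(h(j,\theta),c')$;
- if $c$ is halting, then $\iota_j$ fixes $(h,c)$.

It is undefined elsewhere. By Section III, $\iota_j$ is a partial involution. Its graph is synchronous.

**2) Lists and tables.** A *list* is a sequence of nodes separated by commas. A *table* is a sequence of lists, each closed by a semicolon. The map $\iota_j$ acts on lists and tables node by node, and is defined when it is defined on every node.

**3) The relation.** Consider three-track words $x=(p,q,a)$. The pointer track $p$ is a table. The key track $q$ is any word over the same alphabet. The advice track $a$ carries a subset of $[D]$ at each position. Say that $x$ *enables* $j$ if both of the following hold:

- $p$ contains a root;
- some list of $p$ agrees with $q$ at all its positions, and the advice at its closing semicolon contains $j$.

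These are regular conditions. Hence

$$E=\{((p,q,a),(\iota_jp,q,a)) : j\in[D],\ (p,q,a)\text{ enables }j,\ \iota_jp\text{ is defined}\}$$

is effectively synchronous. Every vertex has degree at most $D$.

### B. Intuition of the Construction

The nodes reachable from a root form a tree in which depth is computation time. If $M$ halts, the leaves receive loops, and the maps $\iota_j$ permute a finite set. A list of this entire set then contains a root after every sequence of moves. This produces a finite $D$-regular graph. The key and advice tracks form a lookup table that selects an arbitrary subgraph of it.

Adjacency in a forest can be tested with a few random bits, whereas adjacency in a random subgraph of a dense graph cannot. This contrast is known from the theory of adjacency sketches [10], [13]. The construction makes it depend on the halting of $M$.

### C. Correctness of the Construction

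**Lemma 5.** *If $M$ does not halt, then $E$ is a forest.*

*Proof.* Suppose that $v_0,v_1,\dots,v_m=v_0$ is a simple cycle, with $v_0$ on side 1. Its key and advice tracks are constant. Choose colors $j_r$ such that $\iota_{j_r}$ takes the pointer of $v_{r-1}$ to that of $v_r$. Since $v_{r-1}\ne v_{r+1}$ and the maps are involutions, consecutive colors differ.

The pointer of $v_0$ contains a root. Follow this node along the cycle. By induction, after $r$ moves it holds the configuration of $M$ at time $r$ and a history with colors $j_1,\dots,j_r$. Indeed, this configuration is not halting and $j_{r+1}\ne j_r$, so the next move must extend the history. After $m$ moves the history is nonempty, contradicting $v_m=v_0$. ∎

**Lemma 6.** *If $M$ halts, then for every $k$ there is a finitely supported prior under which every two-agent rule on $k$ symbols, with every strategy, has error at least $1/2-k/\sqrt D$. All strings in its support have the same clock count.*

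*Proof.* Let $M$ halt after $T\ge1$ steps, and use width $T+1$. Let $Y$ consist of the nodes that record the first $r$ steps of the run, for $0\le r\le T$, with consecutive colors distinct. Every $\iota_j$ permutes $Y$.

Let $\Pi=\{\pi_1,\dots,\pi_N\}$ be the set of lists that enumerate $Y$ without repetition. Every such list contains a root, and every $\iota_j$ permutes $\Pi$. For fixed $\pi$, the lists $\iota_j\pi$ are distinct, since they differ at the position of the root of $\pi$.

Fix $\sigma:\Pi\times[D]\to\{0,1\}$. For $\pi\in\Pi$, define a word $x_\pi$ as follows:

- its pointer consists of $N$ copies of $\pi$;
- its key consists of $\pi_1,\dots,\pi_N$;
- its advice is $\{j:\sigma(\pi_r,j)=1\}$ at the $r$th semicolon, and empty elsewhere.

These words have equal length, and

$$(x_\pi,x_{\iota_j\pi})\in E\iff\sigma(\pi,j)=1.$$

Use the uniform prior on these $DN$ pairs, choosing one string for each pair.

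Now choose $\sigma$ uniformly at random. A rule and a strategy on these pairs are described by a $k\times k$ Boolean table and two maps $\Pi\to[k]$. There are $2^{k^2}k^{2N}<e^{2k^2N}$ descriptions. For each one, the number of errors is binomial with parameters $DN$ and $1/2$. By Hoeffding's inequality, the error fraction is below $1/2-k/\sqrt D$ with probability at most $e^{-2k^2N}$. The union bound gives a single $\sigma$ that defeats all descriptions. ∎

**Lemma 7.** *If $E$ is a forest, then every two-agent rule depending on both agents has $e_F\le6/13$. Moreover, for every $m$, a fixed rule $H_m$ on $m^2$ symbols has error at most $2/m$.*

*Proof.* Regard observations that encode no word as isolated vertices. Root each tree, and let $v^+$ denote the parent of $v$, giving each tree root a fresh dummy parent. Observations $x,y$ are adjacent iff $x=y^+$ or $x^+=y$. These equalities cannot both hold.

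Assign shared independent fair bits $r(v)$ to all vertices. Using a shared fair coin, the agents take their bits $(\alpha,\beta)$ to be $(r(x),r(y^+))$ or $(r(x^+),r(y))$. On nonadjacent pairs, these bits are uniform and independent. On adjacent pairs, $(0,0)$ and $(1,1)$ each have probability $3/8$, and the other two outcomes each have probability $1/8$.

According to the type in Lemma 2, run the indicated test with probability $\lambda$, and otherwise produce the default output. The acceptance probabilities refer to the test alone.

| Type | Test | Acceptance on edges | Acceptance on non-edges | $\lambda$ | Default | Error |
|---|---|---|---|---|---|---|
| Parity | $\alpha=\beta$ | $3/4$ | $1/2$ | $4/5$ | 0 | $2/5$ |
| Conjunction | $\alpha\wedge\beta$ | $3/8$ | $1/4$ | $8/11$ | 1 | $5/11$ |
| Disjunction | $\alpha\vee\neg\beta$ | $7/8$ | $3/4$ | $8/13$ | 0 | $6/13$ |

For $H_m$, take $r(v)$ uniform in $[m]$. Each agent sends $(r(v),r(v^+))$, and the center accepts iff $r(x)=r(y^+)$ or $r(x^+)=r(y)$. It accepts every edge, and accepts a non-edge with probability at most $2/m$. ∎

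### D. Proof of Theorem 2

(a) For a constant rule, $e_F=0$ if all labels equal that constant, and $e_F=1$ otherwise. If $F$ depends exactly on agent $i$, then $e_F=0$ when $P_i(K)$ and $P_i(\mathcal L(G)\setminus K)$ are disjoint, and $e_F=1/2$ otherwise. These conditions are decidable.

(b) Give the two sides of $E$ to the agents of Lemma 2. Let all other agents observe only $\#$. If $M$ does not halt, Lemmas 5 and 7 give $e_F\le6/13$. If $M$ halts, the other agents send constant symbols under the prior of Lemma 6, so $e_F\ge1/2-|\Delta|/\sqrt D$. Choose $D$ so that this exceeds both $\varepsilon$ and $0.49$. Either algorithm in the statement would then decide halting.

(c) Choose $m\ge2/\varepsilon$. The same argument applies to $H_m$ and proves the first claim.

All the constructed instances have $k_\varepsilon<\infty$. Indeed, agent 2 can send a random hash of its observation in a set of size $\lceil D/\varepsilon\rceil$, while agent 1 sends the hashes of its at most $D$ neighbors.

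Let $k=\max_{r\le m^2}g(r)$, and choose $D$ with $1/2-k/\sqrt D>\varepsilon$. If $M$ does not halt, then $k_\varepsilon\le m^2$, and the algorithm returns at most $k$. If $M$ halts, then $k_\varepsilon>k$, and it returns more than $k$. This would decide halting. ∎

## VI. Existence of a Finite Architecture for Three Agents

### A. Construction of the Specification

We now use nodes whose histories record only transitions. A *block* is a node preceded by a letter holding a type $b\in\{0,1\}$ and a phase in $\{\mathrm{up},\mathrm{down},\mathrm{wait}\}$. Define a partial map $\tau$ on blocks, preserving type and width, as follows.

- If $c\vdash_\theta c'$ and $|h|<w$, it takes $(h,c)$ to $(h\theta,c')$ in phase up, and takes $(h\theta,c')$ to $(h,c)$ in phase down.
- At a halting configuration, it changes phase up to down.
- At a root of type 0, it changes down to up. At a root of type 1, it changes down to wait, and wait to up.

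The map $\tau$ is injective and synchronous. The history length changes monotonically within a phase. Every cycle must therefore enter phase up at a root and leave it at a halting configuration.

Consequently, $\tau$ has no cycle if $M$ does not halt. If $M$ halts after $T$ steps, then in width $T+1$ it has cycles of the coprime lengths

$$m_0=2T+2,\qquad m_1=2T+3.$$

Agents 1 and 2 observe sequences of blocks $x_1,\dots,x_d$ and $y_1,\dots,y_d$, written with separators. Agent 3 observes $d$ segments, the $t$th consisting of repetitions of a bit $z_t$. The relation $E$ requires all three words to be well formed, their separators to be aligned, and

$$y_t=\tau^{z_t}(x_t)\qquad\text{for every }t.$$

It is synchronous, and so defines a free instance.

### B. Intuition of the Construction

Without cycles, the blocks have integer coordinates, and the agents can test all the equations with one random checksum. With cycles, each equation is taken modulo $m_0$ or $m_1$. A checksum must respect the modulus in each position. Agent 3 does not know these moduli, and no nontrivial frequency respects both.

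### C. Proof of Theorem 3

**1) If $M$ does not halt, then (i) holds.** The orbits of $\tau$ are paths. Let $\mathrm{ht}(x)$ be the position of a block on its path.

Take the free abelian group with the following generators: $u_t$ for $t\ge1$; one generator $[\omega]$ for each finite sequence of orbits; one generator $\langle\lambda\rangle$ for each finite sequence of lengths; and $\bot$. Write $\omega(\cdot)$ and $\lambda(\cdot)$ for the sequences of orbits and segment lengths of an observation. Define

$$\begin{aligned}
\varphi_1(x)&=[\omega(x)]+\langle\lambda(x)\rangle+\textstyle\sum_t\mathrm{ht}(x_t)u_t,\\
\varphi_2(y)&=-[\omega(y)]-\textstyle\sum_t\mathrm{ht}(y_t)u_t,\\
\varphi_3(z)&=-\langle\lambda(z)\rangle+\textstyle\sum_t z_tu_t.
\end{aligned}$$

Every malformed observation receives $\bot$. The label is 1 exactly when $\varphi_1+\varphi_2+\varphi_3=0$.

We apply a standard rounded checksum; see [20] for such protocols. Let $\xi$ be a shared homomorphism to $\mathbb R/\mathbb Z$, independent and uniform on the generators. Agent $i$ sends $\lfloor m\xi(\varphi_i)\rfloor$, using representatives in $[0,1)$. The rule $C_m$ accepts iff the sum of the messages is $0$, $-1$ or $-2$ modulo $m$.

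If $\sum_i\varphi_i=0$, it always accepts. Otherwise $\xi(\sum_i\varphi_i)$ is uniform, and acceptance requires it to lie in $[-2/m,3/m)$ modulo 1. Hence $e_{C_m}\le5/m$.

**2) If $M$ halts, then (ii) holds.** Identify the two cycles with $\mathbb Z_{m_0}$ and $\mathbb Z_{m_1}$, so that $\tau$ adds one. Choose $b,z\in\{0,1\}^d$ independently and uniformly, and choose $x$ uniformly in

$$\Gamma_b=\prod_{t=1}^d\mathbb Z_{m_{b_t}}.$$

Under $\mu_1$, put $y=x+z$. Under $\mu_0$, put $y=x+z+\eta$, where $\eta$ is a uniformly random unit vector. The labels are 1 and 0, respectively. The observation of agent 3 depends only on $z$.

Fix a strategy and a triple of messages. Let $A_b(x)$, $B_b(y)$ and $C(z)$ indicate that the respective messages are sent. Let $p_1,p_0$ be the probabilities of this triple under $\mu_1,\mu_0$. Fourier expansion on $\Gamma_b$ gives

$$p_1-p_0=\mathbb E_b\sum_{\chi\in\widehat\Gamma_b}\overline{\widehat A_b(\chi)}\,\widehat B_b(\chi)\,\bigl(1-\mathbb E_\eta\chi(\eta)\bigr)\,\gamma(\chi),$$

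where $\gamma(\chi)=\mathbb E_z[C(z)\chi(z)]$.

Let $\rho(\chi)$ be the fraction of coordinates on which $\chi$ is nontrivial. Then $|1-\mathbb E_\eta\chi(\eta)|\le2\rho(\chi)$. Also, $\sum_\chi|\widehat A_b(\chi)\widehat B_b(\chi)|\le1$ by Cauchy–Schwarz and Parseval. Choose $\chi_b$ maximizing $\rho(\chi)|\gamma(\chi)|$, and put $\rho_b=\rho(\chi_b)$. We obtain

$$|p_1-p_0|\le2Q,\qquad Q=\mathbb E_b\bigl[\rho_b|\gamma(\chi_b)|\bigr].$$

Choose complex numbers $\zeta_b$ of modulus one with $\zeta_b\gamma(\chi_b)=|\gamma(\chi_b)|$. Since $C$ does not depend on $b$, Cauchy–Schwarz yields

$$Q^2\le\mathbb E_z\bigl|\mathbb E_b\,\zeta_b\rho_b\chi_b(z)\bigr|^2\le\mathbb E_{b,b'}\Bigl[\rho_b\,\bigl|\mathbb E_z\chi_b(z)\overline{\chi_{b'}(z)}\bigr|\Bigr],$$

where $b'$ is an independent copy of $b$.

Write $\chi_b(z)=\exp(2\pi i\sum_t\nu_{b,t}z_t)$, where $\nu_{b,t}$ is a multiple of $1/m_{b_t}$ modulo 1. The inner absolute value equals

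$$\prod_t|\cos\pi(\nu_{b,t}-\nu_{b',t})|.$$

Suppose that $\nu_{b,t}\ne0$ and $b'_t\ne b_t$. By coprimality, the difference is a nonzero multiple of $1/(m_0m_1)$ modulo 1. The corresponding factor is at most $\cos(\pi/(m_0m_1))$, which we write as $1-2\kappa$ with $\kappa>0$. Bound all other factors by 1.

For fixed $b$, the events $b'_t\ne b_t$ are independent and have probability $1/2$. Therefore

$$Q^2\le\mathbb E_b\bigl[\rho_b(1-\kappa)^{\rho_bd}\bigr]\le\frac1{\kappa d}.$$

A rule accepts at most $|\Delta|^3$ message triples. Under the prior $(\mu_0+\mu_1)/2$, every strategy thus has error at least

$$\frac12-\frac{|\Delta|^3}{\sqrt{\kappa d}}.$$

Letting $d\to\infty$ proves (ii). Distinguishing the two cases would therefore decide halting. ∎

## VII. Undecidability in Stochastic Plants and Fault Prognosis

Both results in this section concern two agents and use the plant $G_M$. Applying Lemmas 1 and 4 to XOR gives the following alternative:

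- If $M$ halts, there are complete strings $s_0\notin K$ and $s_1\in K$ with equal observations.
- Otherwise, the label of every complete string is $\alpha\oplus\beta$, where the bits $\alpha,\beta$ are functions of the respective observations.

### A. Stochastic Plants

Uncomputability persists when the prior is given. Consider a plant with rational transition probabilities, in which a commonly observed event $\#$ occurs infinitely often almost surely. Let $e_F(N)$ be the least error probability of a deterministic strategy at the $N$th occurrence of $\#$.

**Theorem 4.** *Let $F$ be a two-agent rule depending on both agents. No algorithm distinguishes stochastic instances with $e_F(N)\le1/3$ for all $N$ from those with $e_F(N)\to1/2$.*

*Proof.* Choose the transitions of $G_M$ uniformly, and restart after each $\#$. Let the label be the parity of the number of completed rounds that belong to $K$. This is a regular specification.

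If $M$ does not halt, each agent adds its bits over the rounds, so the label again has the form $\alpha\oplus\beta$. A rule of parity type computes it exactly. For conjunction type, exactly one of the tests $\alpha\wedge\neg\beta$, $\neg\alpha\wedge\beta$ and $1$ errs on each input. One of them thus has error at most $1/3$. For disjunction type, use $\alpha\vee\beta$, $\neg\alpha\vee\neg\beta$ and $0$.

If $M$ halts, the distribution of a round is a mixture that gives some weight $p>0$ to the uniform distribution on $\{s_0,s_1\}$. Once a round is drawn from this component, the label is a fair bit independent of the pair of observations. Hence $(1-(1-p)^N)/2\le e_F(N)\le1/2$. ∎

### B. Fault Prognosis

We use the definition in [1], with fault event $\sigma_F$. An alarm is forbidden at $s$ if $s$ has arbitrarily long fault-free extensions. Every faulty string must have a fault-free prefix at which an alarm is raised. The alarm need not persist, so the agents can run several tests in succession.

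Call $F$ *disjunctive* if $F^{-1}(0)=Z_1\times Z_2$ for some $Z_1,Z_2\subseteq\Delta$.

**Theorem 5.** *For a fixed two-agent rule, this exact prognosis problem is decidable iff the rule is disjunctive. In particular, it is undecidable for conjunction.*

*Proof.* The decidable direction follows the usual argument for coprognosability [21]. The set $W$ of strings at which alarms are forbidden is regular. If $F\equiv1$, the problem is solvable iff $W=\varnothing$.

For any other disjunctive rule, agent $i$ must send a symbol of $Z_i$ on $P_i(W)$. Let it send a symbol outside $Z_i$ on all other observations, if such a symbol exists. This gives the largest admissible alarm set, which is regular. It remains to test a regular inclusion expressing that no fault is missed.

Now suppose that $F$ is not disjunctive. Then there are symbols with $F(a,b')=F(a',b)=0$ and $F(a,b)=1$. Add a common event $\diamond$ and an unobservable fault event to $G_M$. Extend each complete string $s$ by $\diamond\,\sigma_F\,\diamond^*$ if $s\in K$, and by $\diamond^*$ otherwise.

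If $M$ halts, alarms are forbidden at the proper prefixes of $s_1$, since the identity branch can loop. They are also impossible at $s_1$ and $s_1\diamond$, whose observations equal those of $s_0$ and $s_0\diamond$. The fault after $s_1\diamond$ is therefore missed.

Suppose that $M$ does not halt. Just after $\#$, agent 1 sends $a$ if $\alpha=1$ and $a'$ otherwise, while agent 2 sends $b$ if $\beta=0$ and $b'$ otherwise. After the first $\diamond$, they do the same with both bits negated. On all other observations they send $(a,b')$. If $\alpha=\beta$, there is no alarm. If $\alpha\ne\beta$, the fault is inevitable, and one of the two tests sends $(a,b)$ before it. Thus the instance is solvable iff $M$ does not halt. ∎

## VIII. Conclusion

The minimax error of a finite-alphabet architecture is computable exactly when its rule depends on at most one agent. This remains true on free plants, where exact design is decidable. For two agents and arbitrary plants, the decidable tolerances below $1/2$ are precisely those below $1/\ell(F)$. For three agents on free plants, even the existence of a finite architecture is undecidable at every tolerance strictly between $0$ and $1/2$.

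Two questions are not settled here. The first is whether $k_\varepsilon<\infty$ is decidable for free instances with two agents and positive tolerance; Theorem 2 shows only that its value cannot be approximated. The second is to find the exact decidability thresholds for free plants and for more than two agents. We do not claim that $6/13$ is optimal.
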